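# Minimax prediction of smooth nonlinear spatial averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained kriging matches the first two moments of a signal in order to predict its nonlinear functionals. We ask how many moments matter when the distribution of the signal is unknown, and how small the mean-squared prediction error can be. The predictand is the spatial average of a smooth function of a bounded signal, which is observed at $n$ uniformly random sites in $d$ dimensions through a known, regular error law. For signals of Hölder smoothness $\nu$, we prove that $n$ times the minimax risk converges to the maximum of the Bhattacharyya bound of order $\max\{1,\lfloor d/(2\nu)\rfloor\}$, provided the corresponding information matrix is nonsingular. If only the variogram is bounded, by a multiple of $\|\mathbf u\|^{2\nu}$, then for natural exponential families the order jumps from one to infinity at $\nu=d/4$. At the jumps themselves, these constants are obtained in the limit of a large smoothness radius.

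Further, when the order is finite, we construct one constrained surface that attains the bound for all smooth functions at once, at every signal whose range has no isolated points.

*Keywords:* Bhattacharyya bound; Constrained kriging; Geostatistics; Measurement error; Semiparametric efficiency

## 1. Introduction

Environmental assessments often turn on the regional average of a nonlinear function of a study variable. A pollutant may be modeled on the log scale although its mean concentration is wanted on the original scale, or it may matter only through a dose-response curve. The predictand is then

$$G(S)\equiv\int_D g(S(\mathbf s))\,d\mathbf s, \tag{1.1}$$

where $S(\cdot)$ is the signal over a domain $D$. The data are noisy measurements of $S(\cdot)$ at finitely many sites.

A kriged surface is smoother than the signal, so substituting it into (1.1) causes bias. Cressie (1993) and Aldworth and Cressie (2003) responded by forcing a linear predictor to have the same first two moments as its predictand. Their covariance-matching constrained kriging is exactly unbiased in the Gaussian case. They recommended it particularly for signals of unknown distribution, where its support comes from a second-order Taylor expansion and from simulation. This leaves two questions. Is two the right number of moments? And what is the smallest mean-squared prediction error (MSPE) that can be guaranteed without knowing the distribution of the signal?

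For sufficiently smooth signals, such questions are answered by the theory of integral functionals. In density and white-noise models, the Cramér–Rao bound is attainable above smoothness $d/4$, and the rate $n^{-1/2}$ is lost below it (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Thresholds for more general functionals are given by Nemirovski (2000), Robins et al. (2008), and Koltchinskii and Zhilova (2021).

Regression with a known error law behaves differently. The closest earlier work is that of Efromovich and Samarov (1996), who observed that a quadratic functional can remain estimable at rate $n^{-1/2}$ below the threshold; see also Huang and Fan (1999). To our knowledge, the efficiency bound in this range has not been found. The range matters in geostatistics, where the spherical and exponential variograms correspond to smoothness $1/2$. That is on the threshold in the plane and below it in three dimensions.

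In this paper, we find the bound for bounded signals, smooth $g$, uniformly random sites, and a known regular error law. It is a member of the sequence of variance bounds of Bhattacharyya (1946). Those bounds were devised for unbiased estimation in finite samples. Here they are exact asymptotic minimax constants over all predictors, and roughness selects the order: the $k$th moment enters when Hölder smoothness falls below $d/(2k)$. The Theorem in Section 3 gives the conditions and the qualification needed at the transition points.

Several of our tools are borrowed. Bhattacharyya scores were used to reduce sensitivity to nuisance parameters by Waterman and Lindsay (1996) and Bonhomme et al. (2024), and they span the local mixture models of Marriott (2002). Taylor corrections from independent subsamples appear in Nemirovski (2000). Priors made of small bumps with prescribed moments were used by Lepski et al. (1999) and Wang et al. (2008). The aim of serving many functionals with one estimate is that of Louis (1984) and Bickel and Ritov (2003); Jaffe et al. (2025) give a recent treatment of moment constraints for independent units.

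The spatial model is presented in Section 2, and the main result is stated in Section 3. Section 4 constructs the predictor and the constrained surface. Section 5 gives the lower bound and shows that exact knowledge of the covariance function does not remove the phenomenon. Examples are given in Section 6 and conclusions in Section 7.

## 2. Spatial model

Let $D=[0,1]^d$. The signal is a measurable function $S\colon D\to I$, where $I$ is a nondegenerate compact interval in the interior of a compact interval $I_1$. The sites $\mathbf s_1,\dots,\mathbf s_n$ are independent and uniform on $D$. Given the signal and the sites, the data

$$Z_i=S(\mathbf s_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

are independent, and $Z_i$ has density $f_{S(\mathbf s_i)}$ with respect to a fixed measure. The family $\{f_y\colon y\in I_1\}$ is known, and $f_y(z)$ is positive and infinitely differentiable in $y$. Write $E_y$ for expectation under $f_y$, and define

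$$\ell_k(z,y)\equiv\frac{\partial_y^k f_y(z)}{f_y(z)},\qquad k\ge1.$$

We assume throughout:

(A1): $E_y[Z]=y$. Also, $|Z|$ and each $\sup_{\theta\in I_1}|\ell_k(Z,\theta)|$ have moments of all orders under $f_y$, bounded in $y$.

(A2): For some $\delta_0>0$, $E_\theta[(f_y/f_\theta)^4]$ is bounded over $|y-\theta|\le\delta_0$.

These conditions hold for natural exponential families parameterized by the mean, when $I_1$ corresponds to interior points of the natural parameter space. Thus they cover additive Gaussian error, Poisson counts, and binomial proportions.

We restrict only the roughness of the signal. Fix $\nu>0$ and $1\le p\le\infty$, put $r\equiv\lceil\nu\rceil$, and let $\Delta_{\mathbf u}S(\mathbf s)\equiv S(\mathbf s+\mathbf u)-S(\mathbf s)$. Define

$$|S|_{\nu,p}\equiv\sup_{\mathbf u\ne\mathbf 0}\|\mathbf u\|^{-\nu}\|\Delta^r_{\mathbf u}S\|_p,\qquad \mathcal S(L)\equiv\{S\colon D\to I,\ |S|_{\nu,p}\le L\},$$

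where the $L^p$ norm is over those $\mathbf s$ for which the increment is defined. The case $p=\infty$ is a Hölder condition. For $p=2$ and $\nu\le1$, the condition says only that the regional variogram $\int(\Delta_{\mathbf u}S)^2$ is at most $L^2\|\mathbf u\|^{2\nu}$.

The function $g$ in (1.1) is infinitely differentiable on $I_1$. Our goal is to evaluate

$$R_n(L)\equiv n\,\inf_{\hat G}\ \sup_{S\in\mathcal S(L)}E[\hat G-G(S)]^2,$$

where the infimum is over all predictors. The supremum over signals equals the supremum of the MSPE over all prior distributions on $\mathcal S(L)$. Hence $R_n(L)$ measures what can be guaranteed when the prior is unknown. Below, $C$ denotes a constant that does not depend on $n$ or $S$.

## 3. Spatial prediction of nonlinear averages

### 3.1. Bhattacharyya bounds

For $k\ge1$, define $\boldsymbol\ell_k\equiv(\ell_1,\dots,\ell_k)'$, $\mathbf g_k\equiv(g^{(1)},\dots,g^{(k)})'$, and $\mathbf J_k(y)\equiv E_y[\boldsymbol\ell_k(Z,y)\boldsymbol\ell_k(Z,y)']$. Since $\partial_y\ell_j=\ell_{j+1}-\ell_j\ell_1$, (A1) implies that $\mathbf J_k$ is smooth. The *Bhattacharyya bound of order $k$* is

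$$B_k(y)\equiv\sup_{\mathbf h\in\mathbb R^k}\{2\mathbf h'\mathbf g_k(y)-\mathbf h'\mathbf J_k(y)\mathbf h\}\in[0,\infty]. \tag{3.1}$$

It equals $\mathbf g_k'\mathbf J_k^{-1}\mathbf g_k$ when $\mathbf J_k$ is positive definite (p.d.). The sequence is nondecreasing, $B_1$ is the Cramér–Rao bound, and we put $B_\infty\equiv\sup_kB_k$.

For $N(0,\tau^2)$ errors, $\ell_k(z,y)=\tau^{-k}H_k((z-y)/\tau)$, where $H_k$ is the $k$th Hermite polynomial. Then

$$B_k(y)=\sum_{j=1}^k\frac{\tau^{2j}}{j!}\,g^{(j)}(y)^2. \tag{3.2}$$

### 3.2. The minimax MSPE

Neighboring sites are about $n^{-1/d}$ apart, and a Hölder signal can vary by about $n^{-\nu/d}$ between them. This suggests that the $k$th moment of such variation affects $G(S)$ at the $n^{-1/2}$ level when $k\le d/(2\nu)$. Accordingly, define

$$\kappa\equiv\frac d{2\nu},\qquad K\equiv\begin{cases}\max\{1,\lfloor\kappa\rfloor\},&p>\kappa,\\ \infty,&p\le\kappa.\end{cases} \tag{3.3}$$

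Call $(\nu,p)$ *critical* if $\kappa=p$, or if $\kappa<p$ and $\kappa\in\{2,3,\dots\}$.

**Theorem.** *If $K<\infty$, assume that $\mathbf J_K$ is p.d. on $I_1$. If $K=\infty$, assume that $\{f_y\}$ is a natural exponential family as in Section 2.*

(i) *If $(\nu,p)$ is not critical, then for every $L>0$,*

$$\lim_{n\to\infty}R_n(L)=\sup_{y\in I}B_K(y).$$

(ii) *If $(\nu,p)$ is critical, then $\liminf_nR_n(L)$ and $\limsup_nR_n(L)$ both increase to $\sup_{y\in I}B_K(y)$ as $L\to\infty$.*

The proof is given in Section 5. The propositions leading to it also give the local constant: near a signal $S_0$, the supremum over $y$ is replaced by $\int_DB_K(S_0(\mathbf s))\,d\mathbf s$.

## 4. Prediction with moment constraints

### 4.1. The moment-matching predictor

Suppose that $K<\infty$ and $\mathbf J_K$ is p.d. Define

$$\chi(z,\theta)\equiv\mathbf g_K(\theta)'\mathbf J_K(\theta)^{-1}\boldsymbol\ell_K(z,\theta),\qquad\theta\in I_1.$$

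Under $f_\theta$, this has mean zero and variance $B_K(\theta)$. Let $\zeta\colon\mathbb R\to I_1$ be smooth, with bounded derivatives, and equal to the identity on $I$. Put

$$\psi(z,\theta)\equiv g(\zeta(\theta))+\chi(z,\zeta(\theta)).$$

For $1\le k\le K$, the $k$th derivative of $y\mapsto E_y[\chi(Z,\theta)]$ at $y=\theta$ is $E_\theta[\chi\ell_k]=g^{(k)}(\theta)$. Therefore, by Taylor's theorem,

$$|E_y[\psi(Z,\theta)]-g(y)|\le C|y-\theta|^{K+1},\qquad y\in I,\ \theta\in\mathbb R. \tag{4.1}$$

For Gaussian errors, $K=2$, and $\theta\in I$,

$$\psi(z,\theta)=g(\theta)+g^{(1)}(\theta)(z-\theta)+\tfrac12g^{(2)}(\theta)\{(z-\theta)^2-\tau^2\}.$$

The last term restores the variance lost by smoothing, as constrained kriging does. Here that variance is read locally from the data.

We shall take $\theta$ to be an average of the signal over a window only slightly wider than the spacing of the sites. Let $q\equiv\min\{p,K+1\}$, so that $q>\kappa$. Choose $\eta>0$, and then an integer $N\ge1$, such that

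$$(1-3\eta)q>\kappa,\qquad 1-3\eta>2\kappa\eta,\qquad (N+1)\eta>1/2. \tag{4.2}$$

Define the window width $b$ by $b^d\equiv n^{-1+3\eta}$. Let $Q(\mathbf s)$ be the cube of side $b$ with a vertex at the origin, lying in the orthant that points from $\mathbf s$ toward the center of $D$. Define

$$W(\mathbf s,\mathbf x)\equiv\sum_{j=1}^r(-1)^{j-1}\binom rj(jb)^{-d}\,1\{\mathbf x\in\mathbf s+jQ(\mathbf s)\},\qquad \bar S(\mathbf s)\equiv\int_DW(\mathbf s,\mathbf x)S(\mathbf x)\,d\mathbf x.$$

Up to sign, $S(\mathbf s)-\bar S(\mathbf s)$ is the average of $\Delta^r_{\mathbf u}S(\mathbf s)$ over $\mathbf u\in Q(\mathbf s)$. By Minkowski's inequality,

$$\|S-\bar S\|_p\le Cb^\nu,\qquad S\in\mathcal S(L). \tag{4.3}$$

Set aside $N+1$ auxiliary groups $A_0,\dots,A_N$, each of $n_0\equiv\lfloor n^{1-\eta}\rfloor$ observations. The main group $A$ contains the remaining $n_1\sim n$ observations. The surfaces

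$$Y_l(\mathbf s)\equiv n_0^{-1}\sum_{i\in A_l}W(\mathbf s,\mathbf s_i)Z_i,\qquad l=0,\dots,N, \tag{4.4}$$

are independent and unbiased for $\bar S(\mathbf s)$. To remove the bias that their noise would cause in $\psi$, define

$$\hat\psi(z,\mathbf s)\equiv\sum_{j=0}^N\frac{1}{j!}\,\partial_\theta^j\psi(z,Y_0(\mathbf s))\prod_{l=1}^j\{Y_l(\mathbf s)-Y_0(\mathbf s)\}.$$

**Definition.** The *moment-matching predictor of order $K$* is

$$\hat G_K\equiv\int_Dg(\zeta(Y_0(\mathbf s)))\,d\mathbf s+\frac1{n_1}\sum_{i\in A}\{\hat\psi(Z_i,\mathbf s_i)-g(\zeta(Y_0(\mathbf s_i)))\}. \tag{4.5}$$

Notice that $\hat G_K$ is linear in $g$ and does not depend on $L$. Put $M\equiv N+K+4$.

**Proposition 1.** *Assume that $K<\infty$ and that $\mathbf J_K$ is p.d. on $I_1$. Then*

$$\hat G_K-G(S)=\frac1{n_1}\sum_{i\in A}\chi(Z_i,S(\mathbf s_i))+r_n,\qquad \sup_{S\in\mathcal S(L)}nE[r_n^2]\le\epsilon_n\|g\|^2_{C^{M-2}},$$

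*where $\epsilon_n\to0$ does not depend on $g$. In particular, uniformly over $\mathcal S(L)$,*

$$nE[\hat G_K-G(S)]^2=\int_DB_K(S(\mathbf s))\,d\mathbf s+o(1).$$

**Proof.** See the appendix. □

It follows that, for fixed $S$, $\sqrt n\{\hat G_K-G(S)\}$ is asymptotically normal. Its variance is estimated consistently by $\int B_K(\zeta(Y_0))$, which yields prediction intervals.

When $K=\infty$, all moments must be matched. This leads to exactly unbiased estimation of $g(y)$, as studied by Barankin (1949) and, for Gaussian measurement error, by Stefanski (1989).

**Proposition 2.** *Assume that $\{f_y\}$ is a natural exponential family and that $\sup_IB_\infty<\infty$. Then $g$ is analytic on $I$. For any $(\nu,p)$, there is a predictor $\hat G_\infty$ such that, uniformly over $\mathcal S(L)$,*

$$nE[\hat G_\infty-G(S)]^2\le\int_DB_\infty(S(\mathbf s))\,d\mathbf s+o(1).$$

**Proof.** See the appendix. □

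### 4.2. A single constrained surface

An attraction of constrained kriging is that one surface serves for every $g$. This feature can be retained. Let $\tilde S$ be any preliminary surface with values in $I$, such that

$$\sup_{S\in\mathcal S(L)}\Pr(\|\tilde S-S\|_2>\rho_n)=o(1/n),\qquad\text{where }\sqrt n\rho_n\to\infty. \tag{4.6}$$

Let $\mathcal H$ be the Sobolev space $H^M(I_1)$. Writing $\hat G_K(g)$ for (4.5), define the discrepancy of a surface $V\colon D\to I_1$ as

$$\mathcal D(V)\equiv\sup_{\|g\|_{\mathcal H}\le1}\Big|\int_Dg(V(\mathbf s))\,d\mathbf s-\hat G_K(g)\Big|.$$

**Definition.** The *moment-constrained surface* $\hat S_{\rm mc}$ minimizes $\mathcal D(V)$, to within $1/n$, subject to $\|V-\tilde S\|_2<2\rho_n$.

A measurable choice exists because the search can be confined to a countable dense set of surfaces.

**Proposition 3.** *Assume the conditions of Proposition 1 and (4.6).*

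(i) *With probability $1-o(1/n)$, $\|\hat S_{\rm mc}-S\|_2\le3\rho_n$. If $p\ge2$, then $\tilde S$ can be chosen so that $\rho_n=Cn^{-\nu/(2\nu+d)}$.*

(ii) *Let the true signals $S_n\in\mathcal S(L)$ converge in $L^1$ to a signal $S_0$ whose essential range has no isolated points. Then, for every smooth $g$,*

$$nE[G(\hat S_{\rm mc})-G(S_n)]^2\to\int_DB_K(S_0(\mathbf s))\,d\mathbf s.$$

**Proof.** See the appendix. □

Every continuous nonconstant $S_0$ satisfies the condition in (ii). For $p\ge2$, the same surface therefore has the usual nonparametric rate as a map and the constant of Proposition 1 for every smooth average.

## 5. Least favorable signals

We now construct priors under which $k$ local moments of the signal act as free parameters. Fix an integer $k\ge1$, a background signal $S_0$, a smooth function $\mathbf h=(h_1,\dots,h_k)'$ on $D$, and constants $T,\epsilon>0$. Let $w$ be smooth and supported in the open unit cube, with $0\le w\le1$ and $w=1$ on a set of volume at least $1-\epsilon$.

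Let $\lambda=\lambda_n\to\infty$ with $\lambda\le\log n$. Partition $D$ into congruent cubes $Q$ of side $\beta$, where $\beta^d\asymp1/(n\lambda)$. Then most occupied cubes contain just one site. Let $\mathbf s_Q$ be the center of $Q$, and let $w_Q$ be $w$ rescaled to $Q$.

Choose an amplitude $a$ and a probability $\alpha$ in one of two ways:

$$\text{dense: }\ \alpha=\lambda^{-1},\ a^k=\lambda^2n^{-1/2};\qquad\qquad\text{sparse: }\ a=\lambda^{-1},\ \alpha=\lambda^{k+1}n^{-1/2}. \tag{5.1}$$

In both cases, $a\to0$, $\alpha\to0$, and $n^{-1/2}a^{-k}=\alpha/\lambda$. By solving a Vandermonde system, choose numbers $\sigma_{ji}$ such that

$$\sum_{i=-k}^k\sigma_{ji}\,i^l=j!\,1\{l=j\},\qquad 2\le j\le k,\quad 0\le l\le k. \tag{5.2}$$

Draw $t$ from the density $T^{-1}\cos^2(\pi t/2T)$ on $[-T,T]$. Given $t$, draw independent variables $X_Q$ with

$$\Pr(X_Q=i\mid t)=\alpha_i+tn^{-1/2}\sum_{j=2}^kh_j(\mathbf s_Q)a^{-j}\sigma_{ji},\qquad|i|\le k,$$

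where $\alpha_i\equiv\alpha$ for $i\ne0$ and $\alpha_0\equiv1-2k\alpha$. For large $n$ these are probabilities, and $E[X_Q\mid t]=0$. The random signal is

$$S\equiv S_0+tn^{-1/2}h_1+a\sum_QX_Qw_Q, \tag{5.3}$$

where the last sum is omitted if $k=1$.

**Proposition 4.** *Let $S_0$ take values in a compact subset of the interior of $I$, with $|S_0|_{\nu,p}<L$, and let $\delta>0$. If $k=1$, or $k<\kappa$, or $p<\kappa$, then*

$$\liminf_{n\to\infty}\ n\inf_{\hat G}\ \sup_{S\in\mathcal S(L),\ \|S-S_0\|_\infty\le\delta}E[\hat G-G(S)]^2\ \ge\ \int_DB_k(S_0(\mathbf s))\,d\mathbf s. \tag{5.4}$$

*If $k=\kappa$ or $p=\kappa$, then (5.4) holds after letting $L\to\infty$ on the left. The matrix $\mathbf J_k$ may be singular.*

**Proof.** See the appendix. □

**Proof of the Theorem.** Propositions 1 and 2 give $\limsup_nR_n(L)\le\sup_IB_K$ for every $L$, there being nothing to prove if the right-hand side is infinite. For the reverse inequality, apply Proposition 4 to constant signals $S_0\equiv y$ in the interior of $I$. Take $k=K$ if $K$ is finite, and let $k\to\infty$ otherwise. By (3.1), $B_K$ is lower semicontinuous, so its supremum over the interior of $I$ equals its supremum over $I$. □

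Kriging assumes more than a bound on the variogram, since it treats the covariance function as known. The next result shows that this knowledge does not secure the MSPE that is available for a Gaussian signal. Here, signals may be unbounded.

**Proposition 5.** *Assume $N(0,\tau^2)$ errors, and let all derivatives of $g$ be bounded on $\mathbb R$. Let $S_0$ be a stationary Gaussian process whose spectral density is at least $c(1+\|\boldsymbol\omega\|)^{-d-2\nu}$, where $c>0$ and $\nu<d/4$.*

(i) *If the signal is $S_0$, the best predictor satisfies $\limsup_n n\,\mathrm{MSPE}\le E[B_1(S_0(\mathbf 0))]$.*

(ii) *For every $x<E[B_\infty(S_0(\mathbf 0))]$, there are processes $S_n$ on $D$, with exactly the mean and covariance function of $S_0$, whose best predictors satisfy $\liminf_n n\,\mathrm{MSPE}\ge x$. They can be constructed so that $\|S_n-S_0\|_\infty\to0$ in probability.*

**Proof.** See the appendix. □

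The exponential covariance function in three dimensions satisfies the hypothesis.

## 6. Examples

*Linear variograms.* Realizations of a Gaussian process with a spherical or exponential variogram are Hölder continuous of every order $\nu<1/2$. For $p=\infty$ and $\nu$ slightly below $1/2$, (3.3) gives $K=d$. One moment is needed on a transect, two in the plane, and three in space. If only the variogram is bounded ($p=2$, $\nu=1/2$), then $K=1$ on a transect and $K=\infty$ in higher dimensions, the plane being critical.

*Back-transformation.* Take $g(y)=e^y$ and Gaussian errors. By (3.2), $B_K(y)=e^{2y}\sum_{j=1}^K\tau^{2j}/j!$. Table 1 gives the cost of roughness at the two noise levels simulated by Aldworth and Cressie (2003).

Table 1. The ratio $B_K/B_1$ for $g(y)=e^y$

| | $K=1$ | $K=2$ | $K=3$ | $K=\infty$ |
|---|---|---|---|---|
| $\tau^2=0.1$ | 1 | 1.050 | 1.052 | 1.052 |
| $\tau^2=2$ | 1 | 2.000 | 2.667 | 3.195 |

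*Smooth cutoffs.* Let $g$ rise smoothly from exactly 0 to exactly 1 inside $I$, and take Gaussian errors. The rate $n^{-1/2}$ is attainable on every Hölder class, however small $\nu$ is. But $g$ is not analytic, so $\sup_IB_\infty=\infty$ by Proposition 2. That rate is therefore unattainable under a variogram bound with $\nu<d/4$.

*Prevalence data.* Let $Z_i$ be a binomial proportion from $m$ trials, and take $p=\infty$. Then $\mathbf J_k$ is p.d. for $k\le m$, while $\ell_{m+1}\equiv0$. Hence $B_{m+1}(y)=\infty$ wherever $g^{(m+1)}(y)\ne0$. Unless $g$ is a polynomial of degree at most $m$ on $I$, the rate $n^{-1/2}$ is attainable for $\nu>d/(2m+2)$ and unattainable for $\nu<d/(2m+2)$. The familiar threshold $d/4$ is the case $m=1$.

## 7. Conclusions

The first conclusion is that the number of moments to match depends on dimension and roughness, through (3.3). Two is the correct number for planar Hölder signals as rough as those usually modeled in geostatistics. This supports the choice made by Aldworth and Cressie (2003), although our predictor takes the second moment from the data rather than from a covariance model.

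The second conclusion is that there are infinitely many regimes between classical efficiency and loss of the rate $n^{-1/2}$. Their exact constants are the Bhattacharyya bounds, and each finite-order bound is attained by one surface under the conditions of Proposition 3.

Several cases are not settled here. At a critical $(\nu,p)$ with $L$ fixed, we have bounds but not the exact constant. Indicator functionals, regular sampling grids, and adaptation to unknown $\nu$ are not covered. The error law must be known; estimating even its variance is difficult when the signal is rough (Wang et al., 2008; Aronow and Lopatto, 2026). Finally, the results are asymptotic, and we make no claim about (4.5) in small samples.

## Appendix

We first establish a lemma that is needed for Propositions 4 and 5.

**Lemma.** *Under the prior (5.3), with either choice in (5.1), every predictor satisfies*

$$nE[\hat G-G(S)]^2\ge\int_D\{2\mathbf h'\mathbf g_k(S_0)-\mathbf h'\mathbf J_k(S_0)\mathbf h\}-C_0\epsilon-\pi^2/T^2-o(1),$$

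*where $C_0$ does not depend on $\epsilon$ or $T$. This is uniform over $\mathbf h$ with a fixed $C^1$ bound, and over $S_0$ with values in a fixed compact subset of the interior of $I$. For Gaussian errors and $g$ with bounded derivatives, it is uniform over all real-valued $S_0$ for which $g(S_0)$ is integrable.*

**Proof.** Let $\Psi(t)\equiv E[G(S)\mid t]$. Independence across cubes gives $\operatorname{var}[G(S)\mid t]\le Ca^2\beta^d=o(1/n)$, so we may replace $G(S)$ by $\Psi(t)$.

Let $\mathcal I(t)$ be the Fisher information about $t$ in the sites and data. The prior for $t$ has information $\pi^2/T^2$. The van Trees inequality (Gill and Levit, 1995) states that

$$E[\hat G-\Psi(t)]^2\ge\frac{(E[\Psi'(t)])^2}{E[\mathcal I(t)]+\pi^2/T^2}.$$

Since $x^2/z\ge2x-z$ for $z>0$,

$$nE[\hat G-\Psi(t)]^2\ge2E[\sqrt n\,\Psi'(t)]-E[\mathcal I(t)]-\pi^2/T^2. \tag{A.1}$$

By (5.2) and Taylor's theorem with integral remainder, any smooth real- or $L^2$-valued function $F$ satisfies

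$$\sum_ia^{-j}\sigma_{ji}F(ai)=F^{(j)}(0)+O\Big(a\sup_{|x|\le ka}\|F^{(k+1)}(x)\|\Big),\qquad2\le j\le k. \tag{A.2}$$

On $Q$, put $\tilde{\mathbf h}\equiv(h_1,h_2w_Q^2,\dots,h_kw_Q^k)'$. Differentiating $\Psi$ and applying (A.2) to $F(x)=g(S_0+tn^{-1/2}h_1+xw_Q)$ gives, uniformly in $t$,

$$\sqrt n\,\Psi'(t)=\int_D\tilde{\mathbf h}'\mathbf g_k(S_0)+o(1). \tag{A.3}$$

Given the sites and $t$, the data in different cubes are independent, so their informations $\mathcal I_Q$ add. Suppose that $Q$ contains $m\ge1$ sites. Let $P_x$ be the joint density of its data when the signal there is $S_0+tn^{-1/2}h_1+xw_Q$. The actual density is $P=\sum_i\Pr(X_Q=i\mid t)P_{ai}$, and $P\ge(1-o(1))P_0$ because $\alpha\to0$. Hence

$$n\mathcal I_Q\le(1+o(1))\,\big\|\sqrt n\,\partial_tP/P_0\big\|^2_{L^2(P_0)},$$

where

$$\sqrt n\,\partial_tP=\sum_i\Pr(X_Q=i\mid t)\,\sqrt n\,\partial_tP_{ai}+\sum_{j=2}^kh_j(\mathbf s_Q)\sum_ia^{-j}\sigma_{ji}P_{ai}.$$

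By (A1), (A2), and the Cauchy–Schwarz inequality, $\int(\partial_y^lf_y)^2/f_\theta$ is bounded for $|y-\theta|\le\delta_0$ and $0\le l\le k+1$. By the product rule, $\partial_x^lP_x/P_0$ and $\sqrt n\,\partial_tP_x/P_0$ then have $L^2(P_0)$ norms at most $C^m$ for $|x|\le ka$. Together with (A.2), this gives $n\mathcal I_Q\le C^m$. The expected total information from cubes with at least two sites is therefore at most

$$n^{-1}\beta^{-d}\sum_{m\ge2}(Cn\beta^d)^m/m!=O(n\beta^d)=o(1).$$

For $m=1$, the same bounds and (A.2) show that $\sqrt n\,\partial_tP/P_0$ differs in $L^2(P_0)$ by $o(1)$ from $\tilde{\mathbf h}'\boldsymbol\ell_k(\cdot,S_0+tn^{-1/2}h_1)$, evaluated at the site. Summing over sites and taking expectations,

$$\mathcal I(t)\le\int_D\tilde{\mathbf h}'\mathbf J_k(S_0)\tilde{\mathbf h}+o(1). \tag{A.4}$$

Now $\tilde{\mathbf h}=\mathbf h$ outside a set of volume at most $\epsilon$, so (A.1), (A.3), and (A.4) give the result. For Gaussian errors, $\int(\partial_y^lf_y)^2/f_\theta$ depends only on $y-\theta$ and $\mathbf J_k$ is constant, which gives the last assertion. □

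**Proof of Proposition 1.** The argument uses at most $N+K+2=M-2$ derivatives of $g$. By linearity, assume that $\|g\|_{C^{M-2}}\le1$.

The kernel satisfies $|W|\le Cb^{-d}$ and vanishes unless $\|\mathbf s-\mathbf x\|\le Cb$. In particular, $\bar S$ is bounded. From (4.2) and (4.3),

$$\int|S-\bar S|^{K+1}\le Cb^{\nu q}=o(n^{-1/2}),\qquad\int|S-\bar S|^2\le Cb^\nu=o(n^{-\eta}). \tag{A.5}$$

Since $n_0b^d\sim n^{2\eta}$, Rosenthal's inequality gives, for every $m\ge2$,

$$\sup_{\mathbf s}E|Y_l(\mathbf s)-\bar S(\mathbf s)|^m\le Cn^{-m\eta}. \tag{A.6}$$

Put $e(\mathbf s)\equiv\sum_{l=0}^N|Y_l(\mathbf s)-S(\mathbf s)|$. Then

$$E[e^2(1+e)^{2N}]\le C\{|S-\bar S|^2+n^{-2\eta}\}. \tag{A.7}$$

Define $\varphi(y,\theta)\equiv E_y[\psi(Z,\theta)]-g(y)$ and

$$\Lambda(y;x_0,\dots,x_N)\equiv\sum_{j=0}^N\frac1{j!}\,\partial_\theta^j\varphi(y,x_0)\prod_{l=1}^j(x_l-x_0).$$

Also define

$$U_i\equiv\hat\psi(Z_i,\mathbf s_i)-g(\zeta(Y_0(\mathbf s_i)))-\chi(Z_i,S(\mathbf s_i)),\qquad F\equiv\int_D\Lambda(S;Y_0,\dots,Y_N).$$

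With $\mathcal A$ denoting the auxiliary data, (4.5) gives the identity

$$r_n=\frac1{n_1}\sum_{i\in A}\{U_i-E[U_i\mid\mathcal A]\}+F.$$

(i) *The main group.* By (A1), $|U_i|$ is at most $e(1+e)^N$, evaluated at $\mathbf s_i$, times a function of $Z_i$ with bounded conditional moments. Hence $E[U_i^2]\to0$ by (A.5) and (A.7). The summands are conditionally independent, so the first term of $r_n$ has second moment $o(1/n)$.

(ii) *The mean of $F$.* The surfaces $Y_1,\dots,Y_N$ are independent and unbiased. Therefore $E[\Lambda\mid Y_0]$ is the Taylor polynomial of $\varphi(S,\cdot)$ of degree $N$ about $Y_0$, evaluated at $\bar S$. It differs from $\varphi(S,\bar S)$ by at most $C|Y_0-\bar S|^{N+1}$. By (4.1), (4.2), (A.5), and (A.6),

$$|E[F]|\le C\int|S-\bar S|^{K+1}+Cn^{-(N+1)\eta}=o(n^{-1/2}).$$

(iii) *The variance of $F$.* By (4.1), $\partial_\theta\varphi(y,y)=0$. The gradient of $\Lambda$ in $(x_0,\dots,x_N)$ thus vanishes at $(y,\dots,y)$. Its second derivatives are at most $C(1+\sum_l|x_l-y|)^N$, so the gradient at $(Y_0,\dots,Y_N)$ is at most $Ce(1+e)^N$.

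Let $F^{(i)}$ be $F$ with the term of one auxiliary observation $i$ deleted from (4.4). The deletion moves one $Y_l(\mathbf s)$ by $|W(\mathbf s,\mathbf s_i)Z_i|/n_0\le C|Z_i|n^{-2\eta}$. Conditional on $(\mathbf s_i,Z_i)$, (A.7) remains valid for the supremum along this segment, with an extra factor $(1+|Z_i|)^{2N+2}$. The mean-value theorem, the Cauchy–Schwarz inequality, and the bound $\int|W(\mathbf s,\mathbf s_i)|\,d\mathbf s\le C$ give

$$E[F-F^{(i)}]^2\le\frac C{n_0^2}\int_DE|W(\mathbf s,\mathbf s_i)|\,\{|S-\bar S|^2(\mathbf s)+n^{-2\eta}\}\,d\mathbf s=o(n_0^{-2}n^{-\eta}).$$

By the Efron–Stein inequality, $\operatorname{var}[F]\le\sum_iE[F-F^{(i)}]^2=o(n_0^{-1}n^{-\eta})=o(1/n)$.

All three bounds are uniform over $\mathcal S(L)$. Finally, the variables $\chi(Z_i,S(\mathbf s_i))$ are independent, with mean zero and variance $\int B_K(S)$. □

**Proof of Proposition 2.** In a natural exponential family, $y\mapsto f_y/f_\theta$ extends to a bounded holomorphic $L^2(f_\theta)$-valued function on a disc about $\theta$. The radius and the bound can be taken uniform over $\theta\in I$. Cauchy's estimate gives $\|\ell_k(\cdot,\theta)\|_{L^2(f_\theta)}\le C^kk!$.

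By (3.1), the assignment $\ell_k\mapsto g^{(k)}(\theta)$ defines a linear functional on the span of the $\ell_k$, with squared norm $B_\infty(\theta)$. Hence $|g^{(k)}|\le C^kk!$ on $I$, and $g$ is analytic there.

Let $\chi_\theta$ be the Riesz representer of this functional, and put $\psi_\theta\equiv g(\theta)+\chi_\theta$. The analytic functions $E_y[\psi_\theta]$ and $g(y)$ have the same Taylor series at $\theta$, so they agree for $y\in I$ near $\theta$. By completeness of the family, $\psi_\theta$ is locally constant in $\theta$. It is therefore one function $\psi$, with

$$E_y[\psi(Z)]=g(y),\qquad\operatorname{var}_y[\psi(Z)]=B_\infty(y),\qquad y\in I.$$

Define $\hat G_\infty$ by (4.5), with $\psi(Z_i)$ in place of $\hat\psi(Z_i,\mathbf s_i)$, one auxiliary group, and any $\eta\in(0,1/3)$. It is unbiased given $Y_0$, and

$$n_1E[\hat G_\infty-G(S)]^2\le\int B_\infty(S)+E\int\{g(S)-g(\zeta(Y_0))\}^2.$$

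The last term tends to zero uniformly, by (4.3) and (A.6). □

**Proof of Proposition 3.** (i) The first assertion is the triangle inequality. For the second, use (4.4) with all $n$ observations and $b=n^{-1/(2\nu+d)}$, and truncate to $I$. Put $x\equiv b^\nu=(nb^d)^{-1/2}$. Before truncation, the bias has $L^2$ norm at most $Cx$, by (4.3).

The random part is a sum of independent centered elements $\xi_i$ of $L^2(D)$, with $E\|\sum\xi_i\|_2\le Cx$. The inequality of Einmahl and Li (2008) states that

$$\Pr\Big(\Big\|\sum\xi_i\Big\|_2\ge2E\Big\|\sum\xi_i\Big\|_2+x\Big)\le e^{-x^2/(3v)}+Cx^{-6}\sum E\|\xi_i\|_2^6,$$

where $v\equiv\sup_{\|u\|_2\le1}\sum E\langle u,\xi_i\rangle^2$. Here $v\le C/n$ and $E\|\xi_i\|_2^6\le Cx^6n^{-3}$. The probability is $O(n^{-2})$, which gives (4.6).

(ii) Define the random linear functional $\Xi_n(g)\equiv\sqrt n\{\hat G_K(g)-\int g(S_n)\}$ on $\mathcal H$. Proposition 1 applies to every $g\in\mathcal H$ and gives

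$$E[\Xi_n(g)^2]\le C\|g\|^2_{H^{M-1}},\qquad E[\Xi_n(g)^2]\to\int B_K(S_0). \tag{A.8}$$

Also, $\Xi_n(g)^2$ is uniformly integrable, because the leading term in Proposition 1 has bounded fourth moment after scaling. The embedding of $H^M(I_1)$ in $H^{M-1}(I_1)$ is Hilbert–Schmidt. Thus, for any orthonormal basis $\{e_j\}$ of $\mathcal H$, the numbers $E[\Xi_n(e_j)^2]$ are dominated by one summable sequence. In particular, $\|\Xi_n\|^2$ is uniformly integrable.

Let $\mathcal N\equiv\{g\in\mathcal H\colon g^{(1)}(S_0)=0\text{ a.e.}\}$. If $g\in\mathcal N$, then $g^{(1)}$ vanishes on the essential range of $S_0$. That set has no isolated points, so $g^{(2)},\dots,g^{(K)}$ vanish on it too. By (A.8), $E[\Xi_n(g)^2]\to0$.

The functionals $g\mapsto\int g^{(1)}(S_0)u$, for bounded $u$, have common kernel $\mathcal N$. Their representers therefore form a dense subspace of $\mathcal N^\perp$. Choose the basis so that each $e_j$ either lies in $\mathcal N$ or is the representer for some bounded $u_j$.

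Given $\epsilon>0$, there is now a finite set $\mathcal J$ of indices of the second kind such that $\limsup_nE\sum_{j\notin\mathcal J}\Xi_n(e_j)^2\le\epsilon$. By uniform integrability, there is a constant $c_1$ with $\sup_nE[\|\Xi_n\|^2\,1\{\|\Xi_n\|>c_1\}]\le\epsilon$. Put

$$u\equiv1\{\|\Xi_n\|\le c_1\}\sum_{j\in\mathcal J}\Xi_n(e_j)u_j,\qquad V\equiv S_n+n^{-1/2}u.$$

Since $u$ is uniformly bounded and $S_n\to S_0$ in $L^1$,

$$\sqrt n\int\{g(V)-g(S_n)\}=\int g^{(1)}(S_0)u+o(1),$$

uniformly over the unit ball of $\mathcal H$. Consequently, $\limsup_nnE[\mathcal D(V)^2]\le2\epsilon$.

For large $n$, $V$ is feasible whenever $\|\tilde S-S_n\|_2\le\rho_n$, and then $\mathcal D(\hat S_{\rm mc})\le\mathcal D(V)+1/n$. On the complementary event, $n\mathcal D(\hat S_{\rm mc})^2\le Cn+2\|\Xi_n\|^2$. This event contributes $o(1)$ to the expectation, by (4.6) and uniform integrability. Since $\epsilon$ is arbitrary, $nE[\mathcal D(\hat S_{\rm mc})^2]\to0$. The result follows from (A.8). □

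**Proof of Proposition 4.** Fix $x<\int B_k(S_0)$. For $c>0$, the bounded function $\mathbf h=(\mathbf J_k(S_0)+c\mathbf I)^{-1}\mathbf g_k(S_0)$ satisfies

$$2\mathbf h'\mathbf g_k-\mathbf h'\mathbf J_k\mathbf h\ge\mathbf g_k'(\mathbf J_k+c\mathbf I)^{-1}\mathbf g_k.$$

The right-hand side increases to $B_k(S_0)$ as $c\downarrow0$. Taking $c$ small and mollifying, we obtain a smooth $\mathbf h$ for which the integral in the Lemma exceeds $x$. For small $\epsilon$ and large $T$, $n$ times the Bayes risk then has lower limit greater than $x$.

It remains to check that the prior concentrates on the class in (5.4). Clearly, $\|S-S_0\|_\infty\to0$, and the term $tn^{-1/2}h_1$ has seminorm $O(n^{-1/2})$. This settles $k=1$.

For $k\ge2$, let $V$ be the sum of bumps in (5.3). The expected number of nonzero $X_Q$ is of order $\alpha\beta^{-d}$, which is at least of order $\sqrt n$. By Chernoff's bound, the support of $V$ has volume at most $C\alpha$, except with probability $o(1/n)$. Since $|\Delta^r_{\mathbf u}V|\le Ca\min\{1,\|\mathbf u\|/\beta\}^r$, we then have

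$$|V|_{\nu,p}\le Ca\alpha^{1/p}\beta^{-\nu}\le C\lambda^C\times\begin{cases}n^{1/(2\kappa)-1/(2k)},&\text{dense},\\ n^{1/(2\kappa)-1/(2p)},&\text{sparse}.\end{cases}$$

Use the dense choice if $k<\kappa$ and the sparse choice if $p<\kappa$. Then $|V|_{\nu,p}\to0$. Predictors may be truncated to the range of $g$, so the exceptional event contributes $o(1/n)$ to the Bayes risk. This proves (5.4).

If $k=\kappa$ or $p=\kappa$, the bound is $C\lambda^C$. Since $\lambda$ may grow arbitrarily slowly, (5.4) holds with $L$ replaced by any sequence $L_n\to\infty$. If the left-hand side of (5.4) were below $x$ for every fixed $L$, a diagonal choice of $L_n$ would contradict this. □

**Proof of Proposition 5.** (i) The posterior is Gaussian, with a covariance operator $\Gamma$ that depends only on the sites. The functional $G$ is Lipschitz on $L^2(D)$, with gradient $g^{(1)}(S_0)$. The Gaussian Poincaré inequality, $\operatorname{var}[G]\le E\langle\nabla G,\Gamma\nabla G\rangle$ (Bogachev, 1998, Section 5.5), applied to the posterior gives

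$$\mathrm{MSPE}\le E\langle g^{(1)}(S_0),\Gamma g^{(1)}(S_0)\rangle.$$

For a fixed bounded $u$, $E\langle u,\Gamma u\rangle$ is the smallest MSPE for $\int uS_0$. Compare with the predictor

$$\int uY_0+n_1^{-1}\sum_{i\in A}u(\mathbf s_i)\{Z_i-Y_0(\mathbf s_i)\},$$

using one auxiliary group, $r=1$, and any $\eta\in(0,1/3)$. Mean-square continuity gives $\sup_{\mathbf s}E[Y_0(\mathbf s)-S_0(\mathbf s)]^2\to0$. Hence $nE\langle u,\Gamma u\rangle\le(\tau^2+o(1))\int u^2$, uniformly in $u$. Since $S_0$ is independent of the sites, we may put $u=g^{(1)}(S_0)$ and average.

(ii) Choose $k$ with $E[B_k(S_0(\mathbf 0))]>x$. Let $\mathbf h$ be a mollification of $\mathbf J_k^{-1}\mathbf g_k(S_0)1_D$, narrow enough that the integral in the Lemma has expectation greater than $x$. The support and derivatives of $\mathbf h$ have nonrandom bounds. Given $S_0$, form (5.3) with the sparse choice. For small $\epsilon$ and large $T$, the Lemma shows that $n\,\mathrm{MSPE}$ has lower limit at least $x$, even if $S_0$ is revealed.

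The perturbation $S-S_0$ has conditional mean zero. Thus $S$ has the mean of $S_0$ and covariance function $\Sigma+\Omega_n$, where $\Sigma$ is that of $S_0$. For a finitely supported signed measure $\mu$ on $D$,

$$\Omega_n(\mu,\mu)\le Cn^{-1}E[\mu(h_1)^2]+C\alpha a^2\sum_Q\mu(w_Q)^2.$$

The spectral assumption and the Cauchy–Schwarz inequality give $\mu(u)^2\le C\|u\|^2_{H^{\nu+d/2}}\Sigma(\mu,\mu)$ for smooth, compactly supported $u$. Also,

$$\Big\|\sum c_Qw_Q\Big\|^2_{H^m}\le C\beta^{d-2m}\sum c_Q^2.$$

This holds for integers $m\ge0$ because the supports are disjoint, and for real $m\ge0$ by interpolation. Taking $c_Q=\mu(w_Q)$ and $m=\nu+d/2$ gives $\sum_Q\mu(w_Q)^2\le C\beta^{-2\nu}\Sigma(\mu,\mu)$. Therefore $\Omega_n\le\delta_n\Sigma$ as quadratic forms, where

$$\delta_n\equiv C(n^{-1}+\alpha a^2\beta^{-2\nu})\le C\lambda^Cn^{2\nu/d-1/2}\to0.$$

Let $S_n$ equal $S$ with probability $1-\delta_n$. Otherwise, let it be Gaussian with the same mean and with covariance function $\Sigma-(1-\delta_n)\Omega_n/\delta_n$, which is nonnegative definite. Then $S_n$ has covariance function exactly $\Sigma$, and $\|S_n-S_0\|_\infty\to0$ in probability. Its smallest MSPE is at least $1-\delta_n$ times that of $S$. □
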